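# Estimating Exposure Effects with a Large Logistic Model for Exposure: An Entropy Threshold for Stratified Designs

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The E-estimator of Robins, Mark, and Newey adjusts for confounding through a parametric model for exposure, leaving the association of the confounders with the outcome unspecified. Its theory holds the number $p$ of parameters in that model fixed. We let $p$ grow with the sample size $n$, for a categorical exposure that follows a logistic model with probabilities bounded away from zero. Working conditionally on the confounders, under moment and nondegeneracy conditions, we extend the theory in three ways. First, we construct an estimator that is asymptotically normal and unbiased whenever $p\log n=o(n)$, with no further condition on the regressors of the exposure model. Its asymptotic variance is no larger than that given by the fixed-$p$ formula. Second, for a dichotomous exposure with a constant effect, and a stratified exposure model with boundedly many coefficients per stratum, $n^{1/2}$-consistency and normality persist as long as $p\log\log n/n$ stays below the average entropy of exposure. Third, this constant is sharp: above it there are stratified designs for which no estimator is uniformly $n^{1/2}$-consistent. For unstructured designs our estimator is expensive to compute, and the exact threshold remains open.

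## 1. Introduction

### 1.1 The Problem

An investigator who controls confounding by modelling exposure has good reason to make the exposure model large, since added terms protect against misspecification. In this paper we ask how large the model can be made.

Let $Y_i$ be the outcome of subject $i$, let $S_i\in\{0,\dots,L-1\}$ be the exposure, and let $X_i$ be the confounders. We treat the $X_i$ as fixed; if they are random, our results apply conditionally on them. Subjects are independent, and

$$Y_i=\beta'Z_i+h(X_i)+\varepsilon_i,\qquad E[\varepsilon_i\mid S_i]=0. \tag{1}$$

Here $Z_i=z(S_i,X_i)$ is a known $V$-vector with $z(0,X_i)=0$, and $h$ is unknown. We write $h_i=h(X_i)$. The exposure follows the logistic model

$$\pi_i(s)=\Pr(S_i=s)\propto\exp\{\alpha't(s,X_i)\},\qquad t(0,X_i)=0, \tag{2}$$

where $t$ is a known $p$-vector. By *the dichotomous case* we mean $L=2$ and $Z_i=S_i$.

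Put $R_i=Z_i-EZ_i$. Robins, Mark, and Newey (1992), henceforth RMN, estimate $\beta$ by solving

$$\sum_i\hat R_i\,(Y_i-\beta'Z_i)=0, \tag{3}$$

where $\hat R_i$ uses an estimate of $\alpha$. Their main theorem shows that this E-estimator is asymptotically normal and unbiased, whatever $h$ may be, when $p$ is fixed and $\alpha$ is estimated at rate $n^{1/2}$. They leave open how many parameters a given sample can support.

Throughout, everything may change with $n$ except $L$, $V$, and a constant $C_0$ for which

$$\|z\|\le1,\quad \pi_i(s)\ge C_0^{-1},\quad n^{-1}\sum_ih_i^4\le C_0,\quad E[\varepsilon_i^2\mid S_i]\ge C_0^{-1},\quad E[\varepsilon_i^4\mid S_i]\le C_0. \tag{4}$$

We also assume that the smallest eigenvalue of $\Gamma_n=n^{-1}\sum_i\operatorname{var}(Z_i)$ is bounded away from zero. In the dichotomous case this follows from (4). We assume no smoothness or sparsity, and no moment, eigenvalue, or leverage condition on the $t(s,X_i)$. The parameter $\alpha$ need not be identified.

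Under these assumptions we shall show that $p\log n=o(n)$ always suffices for asymptotically normal inference on $\beta$. For stratified models we can say exactly where such inference ends. In the dichotomous case define the average entropy of exposure

$$H_n=n^{-1}\sum_i\operatorname{Ent}\{\pi_i(1)\},\qquad \operatorname{Ent}(r)=-r\log r-(1-r)\log(1-r).$$

Suppose each stratum has its own logistic regression on a bounded number of covariates. Then, in the worst case over such designs, the threshold for $n^{1/2}$-consistent estimation is

$$p\sim \frac{nH_n}{\log\log n}. \tag{5}$$

### 1.2 A Causal Model

Let $Y_i(s)$ be the outcome subject $i$ would have under exposure $s$, with $Y_i=Y_i(S_i)$. If the mean of each $Y_i(s)$ given $X_i$ does not depend on the exposure actually received, then $\beta'z(s,X_i)$ is the average effect of level $s$ relative to level 0 at confounder value $X_i$. This is the interpretation RMN give to $\beta$. None of our mathematical results depends on it.

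### 1.3 Relationship to Earlier Work

Several approaches allow growing dimension. Double machine learning (Chernozhukov et al., 2018) requires that the outcome regression be estimable along with the propensity score. Higher-order influence functions (Robins et al., 2008) weaken the required rates. For general estimating equations, including inverse propensity weighting, Lin et al. (2024) show that plug-in estimation breaks down near $p=n^{1/2}$ and that the jackknife reaches $n^{2/3}$ up to logarithms, under tail and eigenvalue conditions. Chang and Kuchibhotla (2026) reach $p\log^2n=o(n)$ for precision matrices and linear projection parameters under moment conditions. Cattaneo, Jansson, and Newey (2018) allow $p$ proportional to $n$ for linear least squares. Chen, Liu, and Mukherjee (2024) do so for a nonlinear propensity score, with linear $h$ and restrictions such as normality on the confounders. In contrast, we allow both $h$ and the design to be arbitrary subject to (4).

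Our construction combines two existing ideas. The first is to condition on the sufficient statistic of a logistic propensity model (Rosenbaum, 1984), or on an approximately sufficient statistic (Barber and Janson, 2022). The second is to remove incidental parameter bias by projecting on higher-order scores (Waterman and Lindsay, 1996; Bonhomme, Jochmans, and Weidner, 2024). Dhaene and Weidner (2023) and Beyhum et al. (2026) study related corrections of unbounded order in panel data.

What we add is a bound on the information that such projections destroy, obtained from Warren's (1968) count of sign patterns, and a converse with the same constant. The converse uses mixtures over nuisance parameters, as do Robins and Ritov (1997), and the random binning argument of source coding (Cover and Thomas, 2006). Chamberlain (2010) gave an earlier zero-information result for short binary panels. To our knowledge the threshold (5) is new.

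## 2. Estimators Based on a Large Model for Exposure

### 2.1 An Estimator That Fails

The statistic $T=\sum_it(S_i,X_i)$ is sufficient for $\alpha$. Hence $Z_i-E[Z_i\mid T]$ can be computed without knowing $\alpha$, and using it in place of $\hat R_i$ makes (3) exactly unbiased for every $p$. With even one continuous confounder, however, $T$ typically determines every $S_i$, and these residuals all vanish.

We shall therefore remove from $Z_i$ only its regression on piecewise polynomials in the sufficient statistic. This class is rich enough to approximate every likelihood in model (2). Below the threshold it is too small to reproduce the exposures.

### 2.2 A Projected E-Estimator

Divide the subjects into groups, using only the $X_i$. Consider a group of $m$ subjects, and let $\mathbf s=(s_1,\dots,s_m)$ denote a possible configuration of their exposures.

Let $M$ be the $mL\times p$ matrix with rows $t(s,X_i)'$, let $d$ be its rank, and let the columns of $Q$ be an orthonormal basis of its column space. Let $e(\mathbf s)$ be the $mL$-vector of indicators of the events $s_i=s$. Then $U(\mathbf s)=Q'e(\mathbf s)$ is a standardized sufficient statistic for the group, and $\|U\|\le m^{1/2}$. Let $\mathbf Z(\mathbf s)$ be the $mV$-vector stacking the $z(s_i,X_i)$, and put

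$$k=\lfloor \log n/(4\log m)\rfloor. \tag{6}$$

The weights are computed in three steps.

1. Partition the $L^m$ configurations into *cells* according to the integer parts of the coordinates of $m^4U(\mathbf s)$.
2. Within each cell, regress $\mathbf Z(\mathbf s)$ on the polynomials of total degree at most $k$ in $U(\mathbf s)$, by unweighted least squares over the configurations in the cell.
3. If some residual vector has Euclidean norm greater than $m$, delete the first such configuration in lexicographic order and refit. Repeat until none remains.

Let $\mathbf W(\mathbf s)$ be the final residual, or zero if $\mathbf s$ was deleted. Let $W_i$ be the $V$-vector belonging to subject $i$ in $\mathbf W(\mathbf S)$, where $\mathbf S$ is the observed configuration. The *projected E-estimator* is

$$\hat\beta=\hat J^{-1}n^{-1}\sum_iW_iY_i,\qquad \hat J=n^{-1}\sum_iW_iZ_i'. \tag{7}$$

Indexing groups by $b$, we estimate the variance of $n^{1/2}(\hat\beta-\beta)$ by

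$$\hat\Sigma=\hat J^{-1}\Big(n^{-1}\sum_b\hat\xi_b\hat\xi_b'\Big)(\hat J^{-1})',\qquad \hat\xi_b=\sum_{i\in b}W_i(Y_i-\hat\beta'Z_i). \tag{8}$$

Neither formula requires an estimate of $\alpha$ or $h$, or knowledge of $C_0$.

The cost of the projection is measured by

$$\kappa_n=n^{-1}\sum_bd_b\log(m_b^7\log n). \tag{9}$$

Suppose the group sizes tend to infinity and are $o(n)$. Theorem A.1 in the Appendix shows that (7) and (8) give valid Wald intervals of length $O_p(n^{-1/2})$ if $\kappa_n$ is small enough. In the dichotomous case it suffices that $\liminf(H_n-\kappa_n)>0$.

### 2.3 Choosing the Groups

Say that the design has *width* at most $q$, where $1\le q\le p$, if the subjects can be ordered with the following property. Wherever the list is cut, the span of the vectors $t(s,X_i)$ before the cut meets the span of those after it in dimension at most $q$.

Every design has width at most $p$. A model with $q_1$ coefficients specific to each stratum and $q_2$ common coefficients has width at most $q_1+q_2$, whatever the number and sizes of the strata. A spline of fixed degree in one confounder has bounded width.

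Corollary A.1 shows that consecutive groups of a suitable size give $\kappa_n\to0$ whenever

$$p\log(q\log n)=o(n). \tag{10}$$

In particular, $p\log n=o(n)$ suffices for every design. If $\log q=o(\log\log n)$, the same groups give $\kappa_n\le\{1+o(1)\}\,p\log\log n/n+o(1)$. This yields the positive half of (5).

## 3. Relationship of Projected E-Estimators to E-Estimators

Let $n\Lambda_n^E$ be the covariance matrix of the residual from the population linear regression of $\sum_i(h_i+\varepsilon_i)R_i$ on $T$. When $p$ is fixed and $\alpha$ is estimated by maximum likelihood, the variance in the theorem of RMN, written for fixed $X_i$, is

$$\Sigma_n^E=\Gamma_n^{-1}\Lambda_n^E\Gamma_n^{-1}. \tag{11}$$

The regression on $T$ expresses the gain from estimating the propensity score. Theorem A.1 shows that, if $\kappa_n\to0$, the asymptotic variance of $\hat\beta$ is no larger than (11). Thus this gain is retained throughout the range (10).

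As in the two-stage method of RMN, we may replace $Y_i$ by $Y_i-g(X_i)$, where $g$ is a guess at $h$ that is fixed or obtained from independent data. All our results then apply with $h-g$ in place of $h$. Suppose $\kappa_n\to0$, the errors have constant variance $\sigma^2$, and $n^{-1}\sum_i\{h_i-g(X_i)\}^2\to0$. Then $\hat\beta$ attains the usual efficiency bound $\sigma^2\Gamma_n^{-1}$.

## 4. Limits on the Number of Parameters

We now restrict attention to the dichotomous case. Suppose each stratum has its own slopes on a fixed number of covariates, and that $p\log\log n/n\to\kappa$ and $H_n\to H$.

Theorem A.2 considers covariates that are drawn from a bounded density on a cube and then held fixed. If the strata have equal sizes and $\kappa>H$, then for all but a vanishing fraction of such designs no estimator is uniformly $n^{1/2}$-consistent. This holds even if the errors are normal and $h$ is known to be close to zero. It gives the negative half of (5).

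If $0<\kappa\le H$, the same theorem provides, for each $\lambda<\kappa/H$, designs in which at least a fraction $\lambda$ of the information is lost. For bounded width, therefore, condition (10) cannot be weakened if the efficiency bound is to be attained for every design.

The entropy appears for the following reason. A polynomial of degree near $\log n$ can extract about $\log\log n$ units of information from each coordinate of the sufficient statistic, while the exposures contain $nH$ units. Once $p\log\log n$ exceeds $nH$, typical exposure configurations can be decoded. A small confounding effect can then be made to imitate a causal effect.

Theorem A.3 describes what happens farther out, for equal strata with one covariate each. If $\kappa<\log2$, the error can still be made of order $n^{-1/2}$ up to a power of $\log n$. If $\kappa>\log2$, the best error attainable for all such designs is

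$$\exp\{-(\log n)^{(\log2)/\kappa+o(1)}\},$$

which tends to zero more slowly than any power of $n$.

## 5. Discussion

Our results answer the question raised by RMN, including the constant, for a dichotomous exposure and logistic models of bounded width. For unrestricted designs they place the threshold between the orders $n/\log n$ and $n/\log\log n$. We do not know whether the term $\log q$ in (10) is necessary.

Three further limitations should be noted. First, RMN allow continuous exposures and general models for the conditional mean, whereas we use a categorical exposure and the logistic form (2). Second, our lower bounds concern fixed designs. They do not exclude better performance on average over a restricted distribution of confounders. Third, the estimator enumerates configurations. If $\log q=o(\log\log n)$, the groups have size $(\log n)^{o(1)}$, and once the matrices $Q$ are available the computation takes $n^{1+o(1)}$ arithmetic operations. For an unstructured design it takes time exponential in the group size.

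Finally, $\log\log n$ grows very slowly, and we have not optimized the powers of $m$ in the construction. Equation (5) describes what is possible in the limit and should not be used as a sample size formula.

## APPENDIX

Here we state and prove our results formally. The letter $C$ denotes constants that do not depend on $n$, $m$, or $k$. Inequalities between symmetric matrices refer to the positive semidefinite order. Define

$$\xi_b=\sum_{i\in b}W_i(h_i+\varepsilon_i),\quad J_n=n^{-1}\sum_iE[W_iW_i'],\quad \Lambda_n=n^{-1}\sum_bE[\xi_b\xi_b'],\quad \Sigma_n=J_n^{-1}\Lambda_nJ_n^{-1}.$$

**Theorem A.1** *Assume (1), (2), and (4), with $\min_bm_b\to\infty$ and $\max_bm_b=o(n)$. Suppose that either*

*(i) $\liminf\{\lambda_{\min}(\Gamma_n)-2\kappa_n\}>0$, or*

*(ii) we are in the dichotomous case and $\liminf(H_n-\kappa_n)>0$.*

*Then the eigenvalues of $\Sigma_n$ are eventually bounded away from zero and infinity, $\hat\Sigma-\Sigma_n\to0$ in probability, and*

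$$\hat\Sigma^{-1/2}n^{1/2}(\hat\beta-\beta)\to N(0,I)\quad\text{in distribution}.$$

*If moreover $\kappa_n\to0$, then $\Sigma_n\le\Sigma_n^E+o(1)I$.*

The theorem holds along arbitrary sequences of designs and laws, so the convergence is uniform over any class on which its hypotheses hold uniformly.

The proof rests on two lemmas about a single group. Both hold for all $m$ above a constant and for any degree $k\ge0$, whether or not $k$ is given by (6).

**Lemma A.1** *Let $u$ be a fixed $mV$-vector and put $A=u'\mathbf Z$.*

*(a) $|E[u'\mathbf W]|\le Cm^{-3(k+1)}\|u\|$.*

*(b) $E(u'\mathbf W)^2\le\min_\gamma\operatorname{var}(A-\gamma'U)+Cm^{-3}\|u\|^2\le C\|u\|^2$.*

*(c) $E(u'\mathbf W)^4\le Cm^2\|u\|^4$. If $k=0$, then $E(u'\mathbf W)^4\le C\|u\|^4$ and $\|W_i\|\le2$.*

*(d) $E[W_iZ_i']$ and $E[W_iR_i']$ each differ from $E[W_iW_i']$ by at most $Cm^{-3}$ in norm.*

*(e) The observed configuration is a deleted one with probability at most $C/m$.*

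*Proof* Write $M\alpha=Qa$. The law of $\mathbf S$ is $P(\mathbf s)\propto\exp\{a'U(\mathbf s)\}$. The entries of $M\alpha$ are $\log\{\pi_i(s)/\pi_i(0)\}$, so $\|a\|\le(mL)^{1/2}\log C_0$. Fix a reference configuration $\mathbf s_0$ in each cell. Since $d\le mL$, within a cell we have

$$\|U(\mathbf s)-U(\mathbf s_0)\|\le(mL)^{1/2}m^{-4},\qquad |a'\{U(\mathbf s)-U(\mathbf s_0)\}|\le C_1m^{-3},$$

where $C_1=L\log C_0$. The same bounds hold for any two members of a cell. Put $\rho=C_1m^{-3}$.

Let $P_0$ give each cell its true probability and be uniform within cells. Then $e^{-\rho}\le P/P_0\le e^\rho$. On the retained configurations $u'\mathbf W$ is the least squares residual of $A$, and elsewhere it is zero. Hence, for every $\psi$ that is a polynomial of degree at most $k$ in $U$ on each cell,

$$E_0[(u'\mathbf W)\psi]=0,\qquad E_0(u'\mathbf W)^2\le E_0(A-\psi)^2. \tag{A.1}$$

By independence, $\operatorname{var}A\le\|u\|^2$. Taking $\psi=EA$ gives $E_0(u'\mathbf W)^2\le e^\rho\|u\|^2$.

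(a) On a cell, $P/P_0$ equals $\exp[a'\{U-U(\mathbf s_0)\}]$ times a constant no larger than $e^\rho$. It differs from its Taylor polynomial of degree $k$ by at most

$$e^{2\rho}\rho^{k+1}/(k+1)!\le e^{2\rho+C_1}m^{-3(k+1)}.$$

By (A.1) the Taylor polynomial contributes nothing to $E[u'\mathbf W]=E_0[(u'\mathbf W)P/P_0]$. The Cauchy–Schwarz inequality bounds the remainder.

(b) Let $\gamma$ attain the minimum, so that $\operatorname{var}(\gamma'U)\le\operatorname{var}A\le\|u\|^2$. The vector $\eta=Q\gamma$ lies in the column space of $M$, so $\eta_{i0}=0$. Also $\gamma'U=\sum_i\eta_{i,S_i}$. Therefore

$$\operatorname{var}(\gamma'U)\ge\sum_{i,s}\pi_i(0)\pi_i(s)\eta_{is}^2\ge C_0^{-2}\|\gamma\|^2,$$

and $\|\gamma\|\le C_0\|u\|$. Use (A.1) with $\psi=E(A-\gamma'U)+\gamma'U(\mathbf s_0)$, which is constant on cells. This gives

$$E(u'\mathbf W)^2\le e^{2\rho}\big[\{\operatorname{var}(A-\gamma'U)\}^{1/2}+Cm^{-3}\|u\|\big]^2,$$

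which proves (b).

(c) The first bound follows from (b) and $\|\mathbf W\|\le m$. If $k=0$, the initial residuals have norm at most $2m^{1/2}\le m$, so nothing is deleted and $\mathbf W=\mathbf Z-E_0[\mathbf Z\mid\text{cell}]$. Jensen's inequality and the bounds on $P/P_0$ give $E(u'\mathbf W)^4\le CE(A-EA)^4$. This is at most $C\|u\|^4$ by independence.

(d) By (A.1), the three expectations are equal under $P_0$. Passing to $P$ changes each by at most $C\rho$, because $E_0\|W_i\|^2\le C$ and $Z_i$ is bounded.

(e) In a cell with $K$ members the initial residual sum of squares is at most $mK$. Each deletion lowers it by more than $m^2$. Thus at most $K/m$ members are deleted, and the probability in question is at most $e^\rho/m$. ∎

**Lemma A.2** *Put $\bar\kappa=(d/m)\log\{m^7\max(k,1)\}$. For each unit $V$-vector $c$,*

$$m^{-1}\sum_iE(c'W_i)^2\ge m^{-1}\sum_i\operatorname{var}(c'Z_i)-2\bar\kappa-C/m.$$

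*In the dichotomous case, with $\bar H$ the average entropy in the group,*

$$m^{-1}\sum_iEW_i^2\ge\tfrac12(\bar H-\bar\kappa)_+^2-C/m.$$

*Proof* We use the following form of Warren's (1968) theorem (Goldberg and Jerrum, 1995). If $K\ge d\ge1$ and $k\ge1$, then $K$ polynomials of degree at most $k$ on $\mathbb R^d$ realize at most $(8ekK/d)^d$ sign vectors in $\{-1,0,1\}^K$.

On each cell let $F_i$ be a final fitted polynomial for $c'Z_i$. Truncate $F_i\{U(\mathbf s)\}$ to $[-1,1]$ and round it down to a multiple of $1/m$. Call the result $\phi_i(\mathbf s)$, and let $\phi=(\phi_1,\dots,\phi_m)$.

On retained configurations, $(c'Z_i-\phi_i)^2\le(c'W_i)^2+5/m$. On deleted ones it is at most 4. By Lemma A.1(e),

$$\sum_iE\operatorname{var}(c'Z_i\mid\phi)\le\sum_iE(c'Z_i-\phi_i)^2\le\sum_iE(c'W_i)^2+C. \tag{A.2}$$

There are at most $(3m^{9/2})^d$ cells. If $k=0$ or $d=0$, then $\phi$ is constant on each. Otherwise $\phi$ is determined on a cell by the signs of the $m(2m+1)$ polynomials $F_i-j/m$, $|j|\le m$, and so takes at most $(24ekm^2)^d$ values there. For large $m$, therefore, $\phi$ takes at most $e^{m\bar\kappa}$ values in all. Since the $S_i$ are independent, the mutual informations satisfy

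$$\sum_iI(S_i;\phi)\le I(\mathbf S;\phi)\le m\bar\kappa. \tag{A.3}$$

Since $|c'Z_i|\le1$, Pinsker's inequality gives $\operatorname{var}\{E(c'Z_i\mid\phi)\}\le2I(S_i;\phi)$. With (A.2) and (A.3), this proves the first claim.

For the second, the inequality $\log(1/r)\le(1-r)r^{-1/2}$ on $(0,1]$ implies $\operatorname{Ent}(r)\le\{2r(1-r)\}^{1/2}$. By (A.3) and Jensen's inequality,

$$\bar H-\bar\kappa\le m^{-1}\sum_iE\operatorname{Ent}\{E(S_i\mid\phi)\}\le\Big\{2m^{-1}\sum_iE\operatorname{var}(S_i\mid\phi)\Big\}^{1/2}.$$

Now apply (A.2). ∎

*Proof of Theorem A.1* We first consider $\hat J$. Under (6), $\max(k,1)\le\log n$. Average Lemma A.2 over groups with weights $m_b/n$, using convexity of $x\mapsto x_+^2$ for the second bound. We obtain

$$J_n\ge\Gamma_n-\{2\kappa_n+o(1)\}I,\qquad J_n\ge\tfrac12(H_n-\kappa_n)_+^2-o(1), \tag{A.4}$$

the latter in the dichotomous case. Lemma A.1(b), with $u$ supported on one subject, gives $J_n\le\Gamma_n+o(1)I$. Under either hypothesis, then, the eigenvalues of $J_n$ are bounded away from zero and infinity.

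Put $B_b=\sum_{i\in b}W_iZ_i'$. Then

$$\sum_bE\|B_b\|^2\le C\sum_bm_b^2=o(n^2). \tag{A.5}$$

Groups are independent, so (A.5) and Lemma A.1(d) give $\hat J-J_n\to0$ in probability.

We next consider the $\xi_b$. Given the exposures, the errors are independent with mean zero. For a unit vector $c$, therefore,

$$c'\Lambda_nc=n^{-1}\sum_bE\Big(\sum_{i\in b}h_ic'W_i\Big)^2+n^{-1}\sum_iE[\varepsilon_i^2(c'W_i)^2]. \tag{A.6}$$

Apply Lemma A.1 with $u=(h_ic)_{i\in b}$. Part (b) and (4) give $J_n/C_0\le\Lambda_n\le CI$. Under (6), $m^{-3(k+1)}\le n^{-3/4}$, so part (a) gives

$$\sum_b|E[c'\xi_b]|\le Cn^{-3/4}\sum_i|h_i|\le Cn^{1/4}. \tag{A.7}$$

For fourth moments, note that $\|u\|^4\le m_b\sum_{i\in b}h_i^4$ and that $E(\sum_{i\in b}\varepsilon_ic'W_i)^4\le CE\|\mathbf W\|^4$. The last quantity is at most $Cm_b^3$ in general, and at most $Cm_b^2$ if $k=0$. Moreover, $k\ge1$ only if $m_b\le n^{1/4}$. Part (c) now yields

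$$\sum_bE(c'\xi_b)^4\le C\big(n^{3/4}+\max_bm_b\big)\sum_i(1+h_i^4)=o(n^2). \tag{A.8}$$

By (A.7), centering the $\xi_b$ changes both $n^{-1/2}\sum_b\xi_b$ and $\Lambda_n$ by $o(1)$. By (A.8) and Lyapunov's theorem, $\Lambda_n^{-1/2}n^{-1/2}\sum_b\xi_b\to N(0,I)$. Since $\hat\beta-\beta=\hat J^{-1}n^{-1}\sum_b\xi_b$, it follows that $\Sigma_n^{-1/2}n^{1/2}(\hat\beta-\beta)\to N(0,I)$.

Chebyshev's inequality and (A.8) give $n^{-1}\sum_b\xi_b\xi_b'-\Lambda_n\to0$ in probability. Further, $\hat\xi_b-\xi_b=-B_b(\hat\beta-\beta)$, so (A.5) gives $n^{-1}\sum_b\|\hat\xi_b-\xi_b\|^2\to0$ in probability. Hence $\hat\Sigma-\Sigma_n\to0$ in probability, and the studentized limit follows.

Finally, suppose $\kappa_n\to0$. Then $J_n-\Gamma_n\to0$, and Lemma A.1(d) gives

$$n^{-1}\sum_iE\|W_i-R_i\|^2=\operatorname{tr}(\Gamma_n-J_n)+o(1)\to0.$$

Thus $W_i$ may be replaced by $R_i$ in the second term of (A.6), with error $o(1)$ uniformly in $c$. By Lemma A.1(b) and independence of the groups, the first term is at most

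$$n^{-1}\min_\gamma\operatorname{var}\Big(\sum_ih_ic'Z_i-\gamma'T\Big)+o(1),$$

because a separate minimization in each group can only lower the variance. Apart from the $o(1)$ terms, these two expressions add to $c'\Lambda_n^Ec$. Hence $\Lambda_n\le\Lambda_n^E+o(1)I$, and the last claim follows. ∎

**Corollary A.1** *Assume (1), (2), (4), and $\liminf\lambda_{\min}(\Gamma_n)>0$. Let the design have width at most $q$. Put $\ell=\log(q\log n)$ and $m=\lceil\min\{q\ell^2,(nq\ell)^{1/2}\}\rceil$, and use consecutive groups with sizes between $m$ and $2m$.*

*(a) If $p\ell=o(n)$, all conclusions of Theorem A.1 hold. In particular, taking $q=p$, they hold for every design if $p\log n=o(n)$.*

*(b) In the dichotomous case, if $\log q=o(\log\log n)$ and $\liminf(H_n-p\log\log n/n)>0$, all conclusions hold except possibly the comparison with $\Sigma_n^E$.*

*Proof* In both cases $q\ell=o(n)$, so $m=o(n)$ and $m/(q\ell)\to\infty$. The span of the $t(s,X_i)$ in a group meets that of the preceding groups in dimension at most $q$. Adding the groups one at a time gives

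$$\sum_bd_b\le p+qn/m=p+o(n/\ell).$$

Also $\log(m_b^7\log n)\le\log\log n+7\log(4q\ell^2)$. This is always $O(\ell)$, so $\kappa_n\to0$ in case (a). In case (b) it is $\{1+o(1)\}\log\log n$, so $\kappa_n\le p\log\log n/n+o(1)$. ∎

For the converse, fix $d\ge1$, $a_0\in\mathbb R^d$, $\sigma>0$, and $\lambda\in(0,1]$. Draw $x_1,\dots,x_n$ independently from a bounded density on $[-1,1]^d$, and then hold them fixed. Form $\lfloor\lambda n/m\rfloor$ consecutive strata of size $m$, and put any remaining subjects in one further stratum.

In stratum $b$ let $\operatorname{logit}\pi_i(1)=a_b'x_i$. This design has width at most $d$. Define $\pi(x)$ by $\operatorname{logit}\pi(x)=a_0'x$, and put

$$H=E\operatorname{Ent}\{\pi(x)\},\qquad v=E[\pi(x)\{1-\pi(x)\}].$$

Let $\mathcal P_n$ consist of the laws in the dichotomous case with $N(0,\sigma^2)$ errors independent of the exposures, and with $|\beta|\le1$, $\max_b\|a_b-a_0\|_\infty\le1/m$, and $\max_i|h_i|\le n^{-1/4}$. The $x_i$ are almost surely distinct, so every vector $(h_i)$ arises from some function $h$.

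**Theorem A.2** *Suppose $m\to\infty$ and $\limsup mH/(d\log\log n)<1$. Let $c,\eta>0$, and let $\mathcal N$ be standard normal. With probability tending to one over the $x_i$, every estimator $\tilde\beta$ satisfies*

$$\inf_{P\in\mathcal P_n}P\big(n^{1/2}|\tilde\beta-\beta|\le c\big)\le\Pr\big[\sigma|\mathcal N|\le c\{(1-\lambda)v\}^{1/2}\big]+\eta.$$

*Application of Theorem A.2* Here $p\sim\lambda dn/m$, and $H_n\to H$ in probability, uniformly over $\mathcal P_n$. If $p\log\log n/n\to\kappa\in(0,\infty)$, the hypothesis on $m$ reads $\lambda H<\kappa$. When $\kappa>H$ we may take $\lambda=1$, and the right side is then $\eta$ for every $c$. Otherwise we may take any $\lambda<\kappa/H$. These are the statements of Section 4.

*Proof of Theorem A.2* Choose a small $\epsilon>0$ such that, for large $n$,

$$\delta=\exp\{-m(H+2\epsilon)/d\}\ge(\log n)^{\epsilon-1}.$$

Put $N=\lceil m^2/\delta\rceil$. Since $m=O(\log\log n)$, we have $N\log N=o(\log n)$. The first three steps concern one stratum of size $m$. There we write $T(\mathbf s)=\sum_is_ix_i$ and $P_a(\mathbf s)=e^{a'T(\mathbf s)}/\Psi(a)$.

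*Step 1: Typical configurations are separated.* Let $\mathcal T=\{\mathbf s:P_{a_0}(\mathbf s)\ge e^{-m(H+\epsilon)}\}$. Let $\mathcal G$ contain those $\mathbf s\in\mathcal T$ for which $\|T(\mathbf s)-T(\mathbf s^*)\|_\infty\ge\delta$ for every other $\mathbf s^*\in\mathcal T$.

Compute probabilities jointly over the $x_i$ and $\mathbf S\sim P_{a_0}$. The weak law of large numbers gives $\Pr(\mathbf S\notin\mathcal T)\to0$. Let $\mathbf S^*$ be a conditionally independent copy of $\mathbf S$ given the $x_i$. The indicator of $\mathbf s^*\in\mathcal T$ is at most $e^{m(H+\epsilon)}P_{a_0}(\mathbf s^*)$, so

$$\Pr(\mathbf S\in\mathcal T\setminus\mathcal G)\le e^{m(H+\epsilon)}\Pr\{\mathbf S^*\ne\mathbf S,\ \|T(\mathbf S)-T(\mathbf S^*)\|_\infty<\delta\}.$$

Given $(\mathbf S,\mathbf S^*)$, the $x_i$ are independent with uniformly bounded densities. Conditioning on all but one $x_i$ with $S_i\ne S_i^*$ bounds the last probability by $C\delta^d$. The right side is thus at most $Ce^{-m\epsilon}$, and $\Pr(\mathbf S\notin\mathcal G)\to0$.

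*Step 2: A polynomial decoder.* For $j=1,\dots,d$, put

$$y_j(\mathbf s)=\exp\{T_j(\mathbf s)/(mN)\},\qquad \zeta_j=N(y_j-1)/2\in[-1,1].$$

Distinct members of $\mathcal G$ have values of $\zeta$ at least $\delta/(6m)$ apart in the maximum norm. The map $\zeta(\mathbf s)\mapsto s_i$ on $\mathcal G$ therefore extends to a function from $[-1,1]^d$ to $[0,1]$ with Lipschitz constant $6m/\delta\le6N/m$.

By Jackson's theorem (Timan, 1963, Chapter 5), a function on this cube with Lipschitz constant $K$ is uniformly within $C_dK/N$ of a polynomial of degree at most $N$ in each variable. For large $m$ we obtain such polynomials $\Phi_i$ with $|\Phi_i|\le2$ on the cube and $|\Phi_i-s_i|\le C/m$ on $\mathcal G$.

Write $\Phi_i=\sum_lc_{il}y^l$, where $l$ ranges over $\{0,\dots,N\}^d$. The Chebyshev coefficients of $\Phi_i$ as a function of $\zeta$ are at most $2^{d+1}$ in absolute value. The absolute coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Substituting for $\zeta$ gives

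$$\sum_l|c_{il}|\le2^{d+1}(N+1)^d(3N)^{dN}=n^{o(1)}.$$

*Step 3: A prior.* Put $\omega_0=1$, and $\omega_l=m^{-1}(N+1)^{-d}$ for $l\ne0$. Give the slope $a(l)=a_0+l/(mN)$ prior probability proportional to $\omega_l\Psi\{a(l)\}$. The joint law of $(l,\mathbf S)$ is then proportional to $\omega_ly(\mathbf s)^lP_{a_0}(\mathbf s)$.

Since $y^l\le e^d$, the sum $D(\mathbf s)=\sum_l\omega_ly^l$ lies in $[1,1+e^d/m]$. In particular, the marginal law of $\mathbf S$ is at most $(1+e^d/m)P_{a_0}$.

Define $g_i(l)=c_{il}/\omega_l$. Then $|g_i|\le n^{o(1)}$ uniformly, and

$$f_i(\mathbf S):=E[g_i(l)\mid\mathbf S]=\Phi_i/D.$$

Thus $|f_i|\le2$ everywhere, and $|f_i-S_i|\le C/m$ on $\mathcal G$.

Use this prior independently in each stratum of size $m$. In the remaining stratum take the slope $a_0$ and $g_i=f_i=\pi(x_i)$. By Step 1 and the law of large numbers,

$$n^{-1}\sum_i(S_i-f_i)^2\to(1-\lambda)v \tag{A.9}$$

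in probability, jointly over covariates and exposures.

*Step 4: Reduction to a normal mean.* Fix $B>0$. Independently of the slopes, let $\theta=n^{1/2}\beta$ be uniform on $[-B,B]$, and set $h_i=-\beta g_i$. For large $n$ this prior is supported on $\mathcal P_n$.

Given $(\beta,\mathbf S)$, the outcomes in a small stratum follow a mixture of the laws $N(\beta\{\mathbf S-g(l)\},\sigma^2I)$. The chi-squared divergence of this mixture from $N(\beta(\mathbf S-f),\sigma^2I)$ is

$$E\exp\big[\beta^2\{g(l)-f\}'\{g(l^*)-f\}/\sigma^2\big]-1,$$

where $l$ and $l^*$ are independent posterior draws. The exponent has mean zero and magnitude at most $n^{-1+o(1)}$, so the divergence is at most $n^{-2+o(1)}$.

There are at most $n$ strata, and they are conditionally independent. The joint law of $\beta$ and the data is therefore within $o(1)$ in total variation, uniformly in the $x_i$, of the law under which

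$$Y_i=\beta(S_i-f_i)+\varepsilon_i.$$

Under that law the exposures are independent of $\beta$. Given them, a sufficient statistic is normal with mean $\theta$ and variance $n\sigma^2/\sum_i(S_i-f_i)^2$.

Fix $j>(1-\lambda)v$ and put $\tau^2=\sigma^2/j$. By (A.9) and Markov's inequality, for designs in a set of probability tending to one, this variance is at least $\tau^2$ except with conditional probability $o(1)$. Added noise cannot help. Hence, up to $o(1)$, the prior average of $P(n^{1/2}|\tilde\beta-\beta|\le c)$ is at most the best probability of locating $\theta$ within $c$ from the single observation $O=\theta+\tau\mathcal N$.

For each value $o$, the integral over $\theta$ of the $N(\theta,\tau^2)$ density at $o$, taken over any interval of length $2c$, is at most $\Pr(\tau|\mathcal N|\le c)$. Integrate over $|o|\le B$ and multiply by the prior density $1/(2B)$. This bounds the best probability by

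$$\Pr(\tau|\mathcal N|\le c)+\Pr(|O|>B)\le\Pr(\tau|\mathcal N|\le c)+\tau/B.$$

Take $j$ close to $(1-\lambda)v$ and then $B$ large. The infimum over $\mathcal P_n$ is no larger than the prior average, and the theorem follows. ∎

**Theorem A.3** *In the dichotomous case, let there be $n/m$ strata of size $m$, each with its own slope on one scalar covariate, so that $p=n/m$. Suppose $(\log\log n)/m\to\kappa\in(0,\infty)$.*

*(a) Assume (1), (2), and (4), with arbitrary covariate values. If $\kappa<\log2$, some estimator has error $O_p\{n^{-1/2}(\log n)^C\}$. If $\kappa\ge\log2$ and $0<\gamma<(\log2)/\kappa$, some estimator has error $O_p[\exp\{-(\log n)^\gamma\}]$.*

*(b) Suppose $\kappa>\log2$ and $\gamma>(\log2)/\kappa$, and let the covariates in each stratum be $2^{-1},\dots,2^{-m}$. For large $n$, every estimator has error at least $\exp\{-(\log n)^\gamma\}$ with probability at least $1/2$, under some law satisfying (1), (2), and (4) with $C_0=10$.*

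*Proof of (a)* Take the strata as groups. For a small $\epsilon>0$, use the degree

$$k=\lfloor\min\{\log n,\ e^{(\log2-\epsilon)m}\}\rfloor.$$

The function $\mathbf W$ does not depend on $\alpha$, so we may apply Lemma A.2 at $\alpha=0$, where $\bar H=\log2$. For large $m$, the average of $\|\mathbf W\|^2$ over all configurations is at least $\epsilon^2m/4$. Some cell therefore has an average at least this large. Choose one such cell in each stratum, set $\mathbf W=0$ outside it, and use (7).

Within the chosen cell the uniform averages of $\mathbf W'\mathbf S$ and $\|\mathbf W\|^2$ agree, and $|\mathbf W'\mathbf S|\le m^{3/2}$. Thus, for large $m$,

$$E[\mathbf W'\mathbf S\mid\text{cell}]\ge\epsilon^2m/4-Cm^{-3/2}\ge1.$$

The cell has probability at least $C_0^{-m}\ge(\log n)^{-C}$. By Chebyshev's inequality, $\hat J\ge C_0^{-m}/(2m)$ with probability tending to one.

The proof of Lemma A.1(a) applies cell by cell, and the second-moment bound in Lemma A.1(b) is preserved when cells are discarded. Hence $n^{-1}\sum_b\xi_b$ has mean $O(e^{-k})$ and variance $O(n^{-1})$. It follows that

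$$\hat\beta-\beta=O_p\{(\log n)^C(n^{-1/2}+e^{-k})\}.$$

If $\kappa<\log2$ and $\epsilon$ is small, then eventually $k=\lfloor\log n\rfloor$. If $\kappa\ge\log2$, then $k=(\log n)^{(\log2-\epsilon)/\kappa+o(1)}$. Both claims follow. ∎

*Proof of (b)* Work in one stratum, with $T$ and $\Psi$ as in the proof of Theorem A.2, and put $N=2^m$. Give the slope $l/N$, for $l=0,\dots,N-1$, prior probability proportional to $\Psi(l/N)$. The posterior probability of $l$ is proportional to $y(\mathbf s)^l$, where $y(\mathbf s)=e^{T(\mathbf s)/N}$. The $N$ values $y(\mathbf s)$ lie in $[1,2]$ and are at least $N^{-2}$ apart.

For each nonempty set $A$ of subjects in the stratum, let $\sum_lg_A(l)y^l$ be the polynomial of degree below $N$ whose value at $y(\mathbf s)$ is $(\prod_{i\in A}s_i)\sum_ly(\mathbf s)^l$. These values are at most $eN$. By construction and by Lagrange's formula,

$$E[g_A(l)\mid\mathbf S]=\prod_{i\in A}S_i,\qquad |g_A(l)|\le eN^2(3N^2)^{N-1}\le K:=(3N^2)^N.$$

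Let $\beta$ be either 0 or $\beta_1=1/(4mK)$. Given $l$, and independently of $\mathbf S$, draw $h\in\{-\frac12,\frac12\}^m$ with probabilities

$$2^{-m}\Big\{1+\sum_{A\ne\emptyset}(-4\beta)^{|A|}g_A(l)\prod_{i\in A}h_i\Big\}.$$

These sum to one. They are nonnegative because $K\{(1+2\beta)^m-1\}\le4m\beta K\le1$. By construction, $E[\prod_{i\in A}h_i\mid\mathbf S]=\prod_{i\in A}(-\beta S_i)$. Expanding the product gives

$$E\Big[\prod_{i\in A}(\beta S_i+h_i)\,\Big|\,\mathbf S\Big]=0\qquad\text{for every }A\ne\emptyset. \tag{A.10}$$

Given $(l,h,\mathbf S)$, let the $Y_i\in\{-1,1\}$ be independent with means $\beta S_i+h_i$. For each fixed $(l,h)$ this law satisfies (1), (2), and (4) with $C_0=10$.

After mixing over $(l,h)$, equation (A.10) shows that the outcomes are uniform on $\{-1,1\}^m$ given $\mathbf S$. The law of $\mathbf S$ does not involve $\beta$. If the construction is repeated independently across strata, the mixtures for $\beta=0$ and $\beta=\beta_1$ therefore coincide.

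Every estimator must then have error at least $\beta_1/2$ with probability at least $1/2$ under one of the two mixtures, and hence under one of its components. Finally,

$$\log(2/\beta_1)=O(m2^m)=(\log n)^{(\log2)/\kappa+o(1)},$$

which is eventually smaller than $(\log n)^\gamma$. ∎
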